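# BridgeRestart: The Query Exponent of Training-Free Conditioning for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to condition a pretrained generative model is on a noisy copy of its output. A diffusion model samples this denoising posterior in one run. We show that a Schrödinger bridge (SB) in general cannot, and we determine the cost. Consider a bridge with a standard Gaussian source in $\mathbb R^d$ and reference noise $\sigma$, and let $\tau=\sigma_y/\sigma^2$, where $\sigma_y$ is the observation noise. Up to polynomial factors, the worst-case number of queries to the bridge is $(1+\tau^4/2)^{\Theta(d)}$. The exponent is $(1+o(1))d/8$ both as $\tau\to0$ and as $\tau\to\infty$. The upper bound needs no assumption on the prior beyond bounded support. It is attained by BridgeRestart, which starts the unconditional bridge at a state computed from the observation. The lower bound is unconditional, holds for typical observations, and covers all adaptive samplers, even those that simulate the bridge exactly. We also show that estimation has a different threshold. For small $\tau$, a tempered iteration nearly matches the error of posterior sampling at polynomial cost, whereas for large $\tau$ no subexponential method comes close.

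## 1 Introduction

A training-free conditional sampler receives a pretrained model and a likelihood, and must produce a posterior draw by querying the model. The most basic case is denoising, in which one observes $Y=X_1+\sigma_y\xi$ with $\xi$ standard Gaussian. Plug-and-play samplers handle general likelihoods by repeatedly solving this case [2].

For a diffusion prior, $Y$ is a rescaled state of the noising process, so one run of the reverse dynamics samples the posterior. Hardness results for diffusion priors therefore use anisotropic likelihoods, together with cryptographic or complexity assumptions [3, 4, 5]. There is also conditional evidence that a law can be easy to sample and hard to denoise [6]. On the positive side, twisted sequential Monte Carlo (SMC) is consistent [7] and has error of order $K^{-1/2}$ with $K$ particles [8]. The constants in these bounds depend on the prior and the twist.

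*Schrödinger bridge* models [9] replace the noising process by an entropic optimal transport between a source and the data. The resulting dependence between the endpoints biases reward fine-tuning [10], and Kholkin et al. [11] correct this bias by further training. Li, Qu and Liu [1] introduced a training-free SB sampler, BridgeTwist, which combines the velocity and score into an endpoint predictor and tempers the resulting twist. They prove a $K^{-1/2}$ error bound and motivate tempering through Gaussian denoising. This leaves open how much computation is needed, and whether a bridge is as useful a prior as a diffusion model of the same data.

We answer both questions for denoising. Restarting a bridge from an intermediate state samples the prior, multiplied by an isotropic Gaussian and divided by a Schrödinger potential. The anisotropy of that potential cannot be removed cheaply. With $\tau=\sigma_y/\sigma^2$, the logarithm of the cost is governed by

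$$\mathcal E:=\frac d8\log\Big(1+\frac{\tau^4}{2}\Big).\tag{1}$$

**Table 1.** Worst-case cost of sampling the denoising posterior.

| Model class | Noise level | Cost |
|---|---|---|
| Diffusion | any | one run |
| Schrödinger bridge | $\tau\ll d^{-1/4}$ | one particle |
| Schrödinger bridge | $(\log d/d)^{1/4}\ll\tau\ll1$ | $\exp\{(1+o(1))\,d\tau^4/16\}$ |
| Schrödinger bridge | $\tau\asymp1$ | $\exp\{\Theta(d)\}$ |
| Schrödinger bridge | $\tau\gg1$ | $\tau^{(1/2+o(1))d}$ |

**Our contributions.**

- **A sampler for arbitrary priors.** BridgeRestart needs a number of particles that depends only on $d$, $\tau$ and the accuracy (Theorem 1).
- **A matching lower bound.** No sampler has a smaller exponent, up to a constant factor that tends to one at both ends of the noise range (Theorem 2). This separates bridges from diffusion models exponentially, with no computational assumption.
- **The reach of tempering.** Tempering recovers nearly the estimation error of posterior sampling for small $\tau$. No efficient method does so for large $\tau$ (Theorem 3).

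## 2 Background

**Notation.** We write $\gamma=\mathcal N(0,I)$, and $\varphi_v$ for the density of $\mathcal N(0,vI)$. Absolutely continuous laws are identified with their densities. The ball of radius $r$ about $y$ is $B(y,r)$, $B_R=B(0,R)$, and $\mathcal P_R$ is the set of laws on $B_R$, with $R\ge1$. The letters $c,C$ denote positive absolute constants.

### 2.1 Schrödinger bridge generative models

Let $(X_t)_{t\in[0,1]}$ be the SB with reference $\mathrm dX_t=\sigma\,\mathrm dW_t$ and source $\gamma$. We rescale the endpoint and the observation as

$$U=X_1/\sigma^2\sim q\in\mathcal P_R,\qquad Z=Y/\sigma^2=U+\tau\xi .$$

The target of conditional sampling is $q_z$, the law of $U$ given $Z=z$.

We use the standard description of the SB [12; 13, Theorem 4.2]. Given its endpoints, it is a Brownian bridge. A coupling of $\gamma$ and $q$ is the law of $(X_0,U)$ if and only if it has the form

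$$e^{\langle x,u\rangle-\Lambda(x)-\psi(u)}\,\gamma(\mathrm dx)\,q(\mathrm du)\tag{2}$$

for measurable real functions $\Lambda,\psi$. We take the versions that satisfy, at every point,

$$e^{\Lambda(x)}=\int e^{\langle x,u\rangle-\psi(u)}q(\mathrm du),\qquad e^{\psi(u)}=\int e^{\langle x,u\rangle-\Lambda(x)}\gamma(\mathrm dx).$$

Both are smooth and convex, and $\Lambda$ is $R$-Lipschitz.

As in stochastic localization [14], change time to $\lambda=\sigma^2t/(1-t)$ and set $A_\lambda=X_t/(1-t)$. Then $A_\lambda=X_0+\lambda U+\sqrt\lambda\,\eta$, with $\eta\sim\gamma$ independent of the endpoints. Expanding the Gaussian density of $\eta$ cancels the cross term in (2). Given $A_\lambda=a$, the endpoints $U$ and $X_0$ are therefore independent, with laws

$$F_{a,\lambda}(\mathrm du)\propto e^{\langle a,u\rangle-\lambda|u|^2/2-\psi(u)}q(\mathrm du),\qquad G_{a,\lambda}(\mathrm dx)\propto e^{-|a-x|^2/(2\lambda)-\Lambda(x)}\gamma(\mathrm dx).\tag{3}$$

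At $\lambda=0$ we set $G_{a,0}=\delta_a$. The means of these laws, $\mu_1(a,\lambda)$ and $\mu_0(a,\lambda)$, are the two *endpoint predictors*. They carry the same information as the velocity $v^\star$ and score $s^\star$. Indeed, at $x=(1-t)a$, Proposition 1 and Corollary 1 of [1] give

$$\sigma^2\mu_1=x+(1-t)\big(v_t^\star+\tfrac{\sigma^2}2s_t^\star\big),\qquad \mu_0=x-t\big(v_t^\star-\tfrac{\sigma^2}2s_t^\star\big).$$

The density $\rho_\lambda$ of $A_\lambda$ satisfies $\nabla\log\rho_\lambda(a)=\mu_1+(\mu_0-a)/\lambda$.

### 2.2 Queries and accuracy

A sampler knows $d,\tau,R$, observes $Z$, and chooses its queries adaptively, with unlimited computation between them. We consider two kinds of query.

- A *run* at $(a,\lambda)$ returns a fresh draw from $G_{a,\lambda}\otimes F_{a,\lambda}$. This is exact simulation of the bridge to both endpoints.
- An *evaluation of $\delta$-accurate fields* returns fixed approximations of $\mu_0$, $\mu_1$ and their Jacobians in $a$, with error at most $\delta$ everywhere. As for a network, the inputs have rational coordinates.

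A sampler with output $\hat U$ is *$\varepsilon$-accurate at resolution $r$* if, for every $q\in\mathcal P_R$, the pair $(Z,\hat U)$ can be coupled with a posterior draw $U'\sim q_Z$ so that $\mathbb P(|\hat U-U'|>r)\le\varepsilon$. A sampler that uses evaluations must achieve this for all $\delta$-accurate fields. At resolution zero, accuracy means expected total variation error at most $\varepsilon$.

## 3 Method

Section 3.1 identifies what a restarted bridge samples. Section 3.2 turns this into an importance sampler, and Section 3.3 bounds its cost.

### 3.1 Restarting the bridge

Let $H=\nabla^2\psi$ and $D(u,y)=\psi(u)-\psi(y)-\langle\nabla\psi(y),u-y\rangle$. By (3),

$$F_{\lambda z+\nabla\psi(y),\,\lambda}(\mathrm du)\propto\exp\Big\{-\frac\lambda2|u-z|^2-D(u,y)\Big\}\,q(\mathrm du).\tag{4}$$

This is a denoising posterior multiplied by the unwanted factor $e^{-D}$. The Gaussian source makes that factor regular, however irregular the prior is.

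**Proposition 1.** *For all $u,v,b\in\mathbb R^d$ and $\lambda>0$,*

$$0\preceq H(u)\preceq I,\qquad\|\partial_vH(u)\|_F\le2|v|,\qquad|\nabla\psi(u)-u|\le R,$$

$$|\mu_0(\lambda u+b,\lambda)-\nabla\psi(u)|\le\big(\sqrt d+|b-\nabla\psi(u)|\big)/\lambda .$$

The Hessian bound comes from the covariance argument of Chewi and Pooladian [15]. The last bound shows that $\nabla\psi$ can be read from the source predictor near $t=1$. The proof is in Appendix A.1.

### 3.2 The BridgeRestart sampler

**Small noise.** We use (4) with $y=z$. Since $H$ has spectrum in $[0,1]$, we let the potential supply half a unit of the required precision $\tau^{-2}$.

**Large noise.** A single restart may now be much narrower than the posterior. We therefore randomize the starting state, as in SDEdit [16], and correct for this in the weights.

> **Algorithm 1: BridgeRestart**
>
> **Input:** observation $z$, noise level $\tau$, number of particles $K$.
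>
> 1. If $\tau\le1/2$, set $\lambda=\tau^{-2}-1/2$ and $a_k=\lambda z+\nabla\psi(z)$ for all $k$, and let
> $$w(a,u)=\exp\{D(u,z)-|u-z|^2/4\}.$$
> 2. If $\tau>1/2$, set $\lambda=1/\tau$, draw $a_k\sim\mathcal N(\lambda z,(2+\lambda)I)$ independently, and let
> $$w(a,u)=\varphi_{\tau^2}(z-u)\,\rho_\lambda(a)/\varphi_{2+\lambda}(a-\lambda z).$$
> 3. Draw $U_k\sim F_{a_k,\lambda}$ independently for $k=1,\dots,K$.
> 4. Return $U_k$ with probability proportional to $w(a_k,U_k)$.

Up to explicit terms and a common constant, the log-weights are line integrals of the predictors. No network gradients are needed.

### 3.3 Finite-particle accuracy

**Theorem 1.** *For every $R$ and $\varepsilon\in(0,1)$, Algorithm 1 is $\varepsilon$-accurate at resolution zero whenever*

$$\log K\ge2\log\frac3\varepsilon+\begin{cases}(1+C\tau)\,\dfrac{d\tau^4}{16}+C\tau^2\sqrt{d/\varepsilon},&\tau\le1/2,\\[2mm] \dfrac d2\log(16\tau)+C\sqrt{d/\varepsilon},&\tau>1/2.\end{cases}$$

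*For $\tau\le1/2$, a single particle is $C\tau^2\sqrt d$-accurate.*

The log-weight can have size $d\tau^2$, but for typical observations most of it cancels on normalization. A related cancellation underlies the proximal sampler analysis of Fan et al. [17]. The proof is in Appendix A.2.

The next result accounts for the weights and the discretization, and relates the two kinds of query. Here "poly" is a polynomial in $d,R,\tau,1/\tau,1/\varepsilon$ and $\log K$.

**Proposition 2.** *Let $K$ be as in Theorem 1.*

*(a) Algorithm 1 has an implementation with $K\cdot\mathrm{poly}$ runs that is $C\varepsilon$-accurate at resolution zero.*

*(b) It has an implementation with $K\cdot\mathrm{poly}$ evaluations of $(1/\mathrm{poly})$-accurate fields that is $C\varepsilon$-accurate at resolution $1/R$.*

*(c) Any $\varepsilon$-accurate sampler with $n$ evaluations of $\delta$-accurate fields yields an $(\varepsilon+\varepsilon')$-accurate sampler, at the same resolution, that uses only runs. The number of runs is $n$ times a polynomial in $d,R,1/\delta$ and $\log(n/\varepsilon')$.*

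## 4 Lower bounds

### 4.1 The query exponent

Let $\mathsf Q$ be the least number of runs used by a sampler that is $\varepsilon$-accurate at resolution $r$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $d\to\infty$, and let $\tau,R,r$ depend on $d$ so that*

$$0\le r\le\frac{\tau\sqrt d}{30},\qquad\frac{\log(R/\sqrt d)}{\log(2+\tau)}\to\infty,\qquad\log R=o(\mathcal E).\tag{5}$$

*Then $c\,\mathcal E\le\log\mathsf Q\le C\mathcal E$ for large $d$. If $\tau\to0$ or $\tau\to\infty$, then*

$$\log\mathsf Q=(1+o(1))\,\mathcal E .$$

*The same conclusions hold for the least number of evaluations of $\delta$-accurate fields, provided that $r\ge1/R$, $\delta\le R^{-C}$ and $\log(1/\delta)=o(\mathcal E)$.*

For example, (5) allows $R=d$ with any bounded $\tau\gg(\log d/d)^{1/4}$. The threshold for polynomial cost is thus $\sigma_y\asymp\sigma^2(\log d/d)^{1/4}$. The lower bound covers every choice of twist, tempering, resampling rule and diffusion schedule.

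The hard prior is a random Gaussian code with two different variances, mixed with a small amount of the Gaussian that generated it. The two variances make the potential anisotropic. The Gaussian component hides each codeword from every restart that has the wrong shape. The argument draws on mismatched decoding [18] and soft covering [19]. Xun and Price [20] use hidden random point sets for a different query lower bound, on unconditional diffusion sampling. The proof is in Appendix A.4.

### 4.2 Estimation and tempering

One may settle for an estimate of $U$. Let

$$\mathsf e_q(\tau)=\big(2\,\mathbb E\,|U-\mathbb E[U\mid U+\tau\xi]|^2\big)^{1/2},$$

which is the root mean square error of an exact posterior draw.

**Theorem 3.** *(a) Let $\beta\in(0,1)$ satisfy $s:=\beta(1-\beta)/\tau^2>2$, and put $\lambda=\beta/\tau^2$. Starting from $U_0=Z$, draw $U_{n+1}\sim F_{\lambda Z+\nabla\psi(U_n),\lambda}$. For every compactly supported $q$,*

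$$\|U_n-U\|_{L_2}\le\frac{\sqrt{1+1/s}}{1-2/s}\,\mathsf e_q(\tau/\beta)+(2/s)^n\,\tau\sqrt d .$$

*(b) For every fixed $\tau>0$ there are $\Gamma>1$ and $c_\tau,C_\tau>0$ with the following property. For any estimators that use at most $e^{c_\tau d}$ runs, there are priors $q\in\mathcal P_{C_\tau\sqrt d}$ such that, as $d\to\infty$,*

$$\mathsf e_q(\Gamma\tau)=o(\sqrt d),\qquad\mathbb P\big(|\hat U-U|\le\tau\sqrt d/30\big)\to0 .$$

*For $\tau\ge C$ one can take $\Gamma=e^{c\tau}$.*

Part (a) raises the likelihood to the power $\beta$, as in [1] and in fractional posteriors [21]. For small $\tau$, the choice $\beta=1-\tau$ loses only a factor $1+O(\tau)$ in both the error and the noise level. Part (b) shows that some loss in the noise level is always necessary, and that it grows exponentially with $\tau$. By Tweedie's formula, it also rules out extracting the diffusion score of $q$ from the bridge at subexponential cost.

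Other linear measurements do not avoid the obstruction.

**Corollary 1.** *Fix $\tau>0$ and $\theta,\varepsilon\in(0,1)$. Suppose instead that $Z=MU+\tau\xi$, where $\|M\|\le1$ and at least $\theta d$ singular values of $M$ are at least $\theta$. For some $R=O(\sqrt d)$, every $\varepsilon$-accurate sampler at resolution zero needs $e^{\Omega(d)}$ runs.*

Both proofs are in Appendix A.5.

## 5 Discussion

A bridge and a diffusion model can represent the same distribution and still differ exponentially as priors. The reference noise $\sigma$ controls the gap: lowering it straightens the transport, but raises the small-noise exponent in proportion to $\sigma^{-8}$. For a sense of scale, take $d=3\cdot256^2$ and $\sigma_y=0.03$. Then $\mathcal E\approx0.01$ at $\sigma=1$, while $\mathcal E\approx640$ at $\sigma=1/4$.

**Limitations and future work.** First, the leading constant in the exponent remains open when $\tau\asymp1$. Second, the lower bounds concern query access to worst-case priors. They do not cover infinite-precision field values or algorithms that inspect network weights, and our hard priors need not have small networks. Third, Proposition 2(b) assumes uniform rather than $L_2$ accuracy. Finally, we treat the entropic coupling. The independent coupling in the toy example of [1] gives a reparametrized diffusion model and has no such obstruction. The cost for the minibatch couplings in their image experiments is open.

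## References

[1] M. Li, Q. Qu, J. S. Liu. BridgeTwist: Twisting Schrödinger bridges for training-free conditional sampling. arXiv:2610.18658, 2026.

[2] X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. NeurIPS, 2024.

[3] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[4] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.

[5] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

[6] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

[7] L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.

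[8] S. Strasman, G. Victorino Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.

[9] V. De Bortoli, J. Thornton, J. Heng, A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. NeurIPS, 2021.

[10] C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint matching. ICLR, 2025.

[11] S. Kholkin, E. Burnaev, A. Korotin. Tilted Schrödinger bridge matching. arXiv:2609.34642, 2026.

[12] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. Discrete Contin. Dyn. Syst., 2014.

[13] M. Nutz. Introduction to entropic optimal transport. Lecture notes, 2021.

[14] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[15] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. C. R. Math., 2023.

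[16] C. Meng et al. SDEdit: Guided image synthesis and editing with stochastic differential equations. ICLR, 2022.

[17] J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. COLT, 2023.

[18] N. Merhav, G. Kaplan, A. Lapidoth, S. Shamai. On information rates for mismatched decoders. IEEE Trans. Inf. Theory, 1994.

[19] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[20] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[21] A. Bhattacharya, D. Pati, Y. Yang. Bayesian fractional posteriors. Ann. Statist., 2019.

[22] D. Bakry, I. Gentil, M. Ledoux. Analysis and Geometry of Markov Diffusion Operators. Springer, 2014.

[23] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[24] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

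## Appendix A: Proofs

A law $\nu$ satisfies $\mathrm{LSI}(\kappa)$ if $\mathrm{KL}(\nu'\|\nu)\le\frac\kappa2\mathbb E_{\nu'}|\nabla\log(\nu'/\nu)|^2$ for all $\nu'$. We use the following standard facts [22].

- A 1-strongly log-concave law satisfies $\mathrm{LSI}(1)$.
- $\mathrm{LSI}(1)$ implies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, sub-Gaussian concentration, and $W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)$.
- LSI constants add under convolution and are multiplied by at most $L^2$ under an $L$-Lipschitz map.

### A.1 Proof of Proposition 1

Since $\Lambda$ is convex, $P_u(\mathrm dx)=e^{\langle x,u\rangle-\Lambda(x)-\psi(u)}\gamma(\mathrm dx)$ is 1-strongly log-concave. Its mean is $\nabla\psi(u)$ and its covariance is $H(u)$, so $0\preceq H\preceq I$. Put $\bar x=x-\nabla\psi(u)$. For symmetric $M$, the Poincaré inequality gives $\operatorname{Var}(\bar x^\top M\bar x)\le4\,\mathbb E|M\bar x|^2\le4\|M\|_F^2$. Hence

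$$\operatorname{tr}(M\,\partial_vH)=\operatorname{Cov}\big(\bar x^\top M\bar x,\langle v,x\rangle\big)\le2\|M\|_F\,|v| .$$

Integration by parts gives $\nabla\psi(u)=u-\mathbb E_{P_u}\nabla\Lambda$, which proves the third bound.

Finally, $G=G_{\lambda u+b,\lambda}$ is proportional to $e^{-|x-b|^2/(2\lambda)}P_u$ and is 1-strongly log-concave. Therefore

$$W_2^2(P_u,G)\le\mathbb E_{P_u}|x-b|^2/\lambda^2\le\big(d+|b-\nabla\psi(u)|^2\big)/\lambda^2 .$$

The distance between the means is at most $W_2(P_u,G)$. ∎

### A.2 Proof of Theorem 1

We use a standard form of the sample size principle for importance sampling [23].

**Lemma 1 (Resampling).** *Let $Q$ and $\Pi=WQ$ be probability measures, with $W>0$. Draw $K$ independent points from $Q$ and select one with probability proportional to $W$. For every $M>0$, the law of the selected point is within $\Pi(W>M)+M/K$ of $\Pi$ in total variation.*

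*Proof.* Its density with respect to $\Pi$ at $x$ is $\mathbb E[K/(W(x)+W_2+\dots+W_K)]$. By Jensen's inequality, this is at least $K/(W(x)+K)$. The distance is therefore at most $\mathbb E_\Pi[W/(W+K)]$. ∎

In both branches, we factor the normalized weight as $W=e^ST$, where $\mathbb ET=1$ under the joint law of the bridge and the observation. We then bound the mean and variance of $S$, conditionally on $U$ in the first branch. The stated particle counts follow from Chebyshev's inequality for $S$, Markov's inequality for $T$, and Lemma 1 with $M=\varepsilon K/3$. Each contributes error $\varepsilon/3$.

**Step 1: view the small-noise proposal as a posterior.** Let $\tau\le1/2$. The map $\Phi(z)=\lambda z+\nabla\psi(z)$ is a diffeomorphism with a $(1/\lambda)$-Lipschitz inverse. Put $\tilde Z=\Phi^{-1}(A_\lambda)$. The proposal $F_{\Phi(z),\lambda}$ is the law of $U$ given $\tilde Z=z$. By (4), reweighting it by $w$ gives $q_z$. Writing $p$ and $\tilde p$ for the densities of $Z$ and $\tilde Z$, Bayes' rule gives $W=e^ST$ with

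$$S=\log\frac{p(z\mid u)}{\tilde p(z\mid u)},\qquad T=\frac{\tilde p(z)}{p(z)},\qquad\mathbb ET=1 .$$

Given $U=u$, the density of $A_\lambda$ is $\hat\phi(a)\,e^{\langle a,u\rangle-\lambda|u|^2/2-\psi(u)}$, where $\hat\phi=\varphi_\lambda*(e^{-\Lambda}\gamma)$ and $\nabla\log\hat\phi(a)=(\mu_0(a,\lambda)-a)/\lambda$. Changing variables and differentiating yields

$$\nabla_z\log\tilde p(z\mid u)=-(\lambda I+H(z))(z-u)+e(z),$$

$$e(z)=\big(I+H(z)/\lambda\big)\big(\mu_0(\Phi(z),\lambda)-\nabla\psi(z)\big)+\nabla\log\det(\lambda I+H(z)).$$

By Proposition 1, the two terms in $e$ have norms at most $2\sqrt d/\lambda$ each. Thus $|e|\le5\tau^2\sqrt d$.

Fix $u$, and regard $S$ as a function of $\xi$ through $z=u+\tau\xi$. Then

$$\nabla S(\xi)=\tau^2\big(H(z)-\tfrac12I\big)\xi-\tau e(z).\tag{6}$$

The Poincaré inequality gives $\operatorname{Var}_\gamma S\le Cd\tau^4$.

**Step 2: bound the mean.** The measure $\nu=e^{-S}\gamma$ is the law of $(\tilde Z-u)/\tau$ given $U=u$. It is a $1/(\lambda\tau)$-Lipschitz image of $P_u*\varphi_\lambda$. It therefore satisfies an LSI with constant $(1+\lambda)/(\lambda\tau)^2\le2$. Define

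$$J=\tau^2\big(H(u)-\tfrac12I\big),\qquad\nu_0=\mathcal N\big(0,(I+J)^{-1}\big),\qquad f=\log(\nu_0/\nu).$$

Then $\mathbb E_\gamma S=\mathrm{KL}(\gamma\|\nu_0)+\mathbb E_\gamma f$. Since $\|J\|\le\tau^2/2$,

$$\mathrm{KL}(\gamma\|\nu_0)=\tfrac12\{\operatorname{tr}J-\log\det(I+J)\}\le(1+C\tau^2)\,d\tau^4/16 .$$

To control $\mathbb E_\gamma f$, we claim that

$$\mathbb E|\nabla f(L\xi)|^2\le Cd\tau^6\quad\text{for every matrix }L\text{ with }\|L\|\le2.\tag{7}$$

By (6), $\nabla f(L\xi)=\tau^2N(\xi)\xi-\tau e(u+\tau L\xi)$, where $N(\xi)=\{H(u+\tau L\xi)-H(u)\}L$. Proposition 1 gives $\|N\|_F\le8\tau|\xi|$ and $\|\partial_kN\|_F\le8\tau$ for every $k$. By the symmetry of the third derivatives of $\psi$, the row-wise divergence of $N$ satisfies

$$\langle v,\operatorname{div}N\rangle=\tau\operatorname{tr}(LL^\top\partial_vH)\le8\tau\sqrt d\,|v| .$$

For a smooth vector field $h$ with bounded derivative, Gaussian integration by parts gives

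$$\mathbb E(\langle h,\xi\rangle-\operatorname{div}h)^2=\mathbb E|h|^2+\mathbb E\operatorname{tr}\big((\nabla h)^2\big)\le\mathbb E|h|^2+\mathbb E\|\nabla h\|_F^2 .$$

Applying this to the rows of $N$ yields $\mathbb E|N\xi-\operatorname{div}N|^2\le128\,d\tau^2$. Together with the bounds on $\operatorname{div}N$ and $e$, this proves (7).

The LSI and (7) now give $\mathbb E_{\nu_0}f=\mathrm{KL}(\nu_0\|\nu)\le Cd\tau^6$. Put $L_s=(1-s)I+s(I+J)^{-1/2}$, so that $\|L_1-I\|\le\tau^2$. By (7) and the Cauchy–Schwarz inequality,

$$|\mathbb E_\gamma f-\mathbb E_{\nu_0}f|\le\int_0^1\mathbb E\big[|\nabla f(L_s\xi)|\,|(L_1-I)\xi|\big]\,\mathrm ds\le Cd\tau^5 .$$

Hence $\mathbb E_\gamma S\le(1+C\tau)\,d\tau^4/16$, uniformly in $u$.

Since $\mathbb E\log T\le0$, we also have $\mathbb E\,\mathrm{KL}(q_Z\|F_{\Phi(Z),\lambda})=\mathbb E\log W\le Cd\tau^4$. Pinsker's inequality gives the single-particle claim.

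**Step 3: treat large noise.** Let $\lambda=1/\tau$ and $v=2+\lambda\le4$. The weighted proposal is the law of $(A_\lambda,U)$ given $Z=z$, and $W=w/p(z)$. Under the joint law,

$$A_\lambda-\lambda Z=X_0+\sqrt\lambda\,\eta-\xi=\sqrt v\,\zeta,\qquad\zeta\sim\gamma .$$

Set

$$T=\frac{\rho_\lambda(A_\lambda)\,\lambda^d\,\varphi_v(A_\lambda-\lambda Z)}{p(Z)\,\varphi_\lambda(\sqrt\lambda\,\eta)} .$$

The last factor in the denominator is the conditional density of $A_\lambda$ given $(X_0,U,Z)$. Thus $\mathbb ET=\iint\rho_\lambda(a)\lambda^d\varphi_v(a-\lambda z)\,\mathrm da\,\mathrm dz=1$. Direct substitution gives

$$S=\log(W/T)=\tfrac d2\log(\tau v^2)+|\zeta|^2-\tfrac12|\xi|^2-\tfrac12|\eta|^2 .$$

This has mean at most $\frac d2\log(16\tau)$ and variance at most $Cd$. ∎

### A.3 Proof of Proposition 2

**Step 1: obtain fields from runs.** The law $F_{a,\lambda}$ is supported in $B_R$, and $G_{a,\lambda}$ is $(1+1/\lambda)$-strongly log-concave. The Jacobians of the predictors are

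$$\nabla\mu_1=\operatorname{Cov}F_{a,\lambda}\preceq R^2I,\qquad\nabla\mu_0=\operatorname{Cov}G_{a,\lambda}/\lambda\preceq I .$$

By sub-Gaussian concentration, empirical means and covariances give all four quantities within $\delta$, except with probability $\alpha$. The number of runs needed is polynomial in $d,R,1/\delta$ and $\log(1/\alpha)$.

Form such estimates independently at every rational query point, and replace inaccurate ones by exact values. This gives $\delta$-accurate fields independent of $Z$. Computing and caching the estimates on demand reproduces $n$ evaluations of these fields, except with probability $n\alpha$. Taking $\alpha=\varepsilon'/n$ proves (c).

**Step 2: compute starting states and weights.** Outside an event of probability $\varepsilon$, the observation and all starting states have polynomial norm. On that exceptional event we stop. Proposition 1, with $b=0$ and a polynomially large time, computes $\nabla\psi$ from $\mu_0$. The gradients $\nabla\psi$ and $\nabla\log\rho_\lambda$ have polynomial Lipschitz constants. Riemann sums along segments therefore give all log-weights within $\varepsilon$, up to a common constant. This changes the selection probabilities by factors between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.

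An error $\delta$ in the starting state changes the density of $F_{a,\lambda}$ by a factor between $e^{-2R\delta}$ and $e^{2R\delta}$. For $\delta\le\varepsilon/R$, the weighted target and the normalized weights then change by factors $e^{O(\varepsilon)}$. Lemma 1 still gives error $C\varepsilon$. With Step 1, this proves (a). Rounding query points to rationals is absorbed in $\delta$.

**Step 3: replace runs by Euler paths.** We use Girsanov's theorem as in [24], with high moments so that the error survives reweighting. A forward run can be realized as $A_s=a+(s-\lambda)U+\tilde B_{s-\lambda}$, where $U\sim F_{a,\lambda}$ and $\tilde B$ is an independent Brownian motion. The law of $U$ given the path up to time $s$ is $F_{A_s,s}$. Hence $\mathrm dA_s=\mu_1(A_s,s)\,\mathrm ds+\mathrm dB_s$ for a Brownian motion $B$.

Let $Q$ be the proposal law of $(a,U,\text{path})$, and let $\Pi=W(a,U)Q$. For a horizon $\ell$, let $V$ be the projection of $(A_{\lambda+\ell}-a)/\ell$ onto $B_R$. Then $|V-U|\le|\tilde B_\ell|/\ell$, and $\tilde B$ remains a Brownian motion under $\Pi$. On $B_R$, the function $\log w(a,\cdot)$ has a polynomial Lipschitz constant, and its oscillation is at most a polynomial $b$. For polynomially large $\ell$, the measure $\Pi'=W(a,V)Q$ is therefore within $\varepsilon$ of $\Pi$ in total mass. Moreover, $|V-U|\le1/R$ and $W(a,V)\le2W(a,U)$ with $\Pi$-probability at least $1-\varepsilon$.

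The predictor $\mu_1$ is $R^2$-Lipschitz in space and $R^3$-Lipschitz in time. An Euler scheme with step $h$ thus has drift error

$$|e_s|\le\delta+2R^3h+R^2|B_s-B_{\underline s}|,$$

where $\underline s$ is the preceding grid point. Let $\mathcal L$ be its Girsanov density relative to the exact path law. For $m\ge1$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E_Q[\mathcal L^{\pm m}\mid a]\le\sup_s\big(\mathbb E_Q[e^{3m^2\ell|e_s|^2}\mid a]\big)^{1/2}\le2$$

once $1/h$ and $1/\delta$ exceed a polynomial in $m,\ell,d,R$.

Conditionally on $a$, the normalized measure $\Pi'$ has density at most $e^b$ with respect to $Q$. Under it, $\mathbb E\mathcal L^{\pm1}\le(2e^b)^{1/m}\le1+\varepsilon^2$ for polynomially large $m$. Consequently,

$$\mathbb E|\mathcal L-1|\le\{\mathbb E\mathcal L\cdot\mathbb E(\mathcal L+\mathcal L^{-1}-2)\}^{1/2}\le2\varepsilon .$$

The weighted Euler proposal $W(a,V)\mathcal LQ$ is thus within $C\varepsilon$ of $\Pi$. Its normalized weight is at most $CW(a,U)$ with probability $1-C\varepsilon$. Lemma 1, with output $V$, proves (b). ∎

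### A.4 Proof of Theorem 2

Under (5), $\mathcal E\gg\log d$, and every polynomial overhead in Proposition 2 is $e^{o(\mathcal E)}$. The upper bounds follow from Theorem 1 and Proposition 2(a, b). By Proposition 2(c), it suffices to prove the lower bound for runs. Write $j=\tau^{-2}$.

**Step 1: construct the bridge.** Split the coordinates into blocks of sizes $d_1,d_2$. Choose $h_1,h_2\in(0,1)$, and put $p_b=h_b^2/(1-h_b)$. Let $\bar H$ be diagonal with entry $h_b$ on block $b$. Let $\bar q$ be the centered Gaussian with precision $p_b$ on block $b$.

In the *Gaussian model*, $U\sim\bar q$, $X_0\mid U\sim\mathcal N(\bar HU,\bar H)$, and $Z=U+\tau\xi$. Since $h_b+h_b^2/p_b=1$, we have $X_0\sim\gamma$. The conditional density of $X_0$ with respect to $\gamma$ has the form

$$\ell(x,u)=e^{\langle x,u\rangle-u^\top\bar Hu/2-\bar\Lambda(x)} .$$

Let $\bar q_z$ be the posterior in this model. The variables $\log\ell(X_0,U)$ and $\log(\bar q_Z/\bar q)(U)$ have respective means

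$$I_0=\tfrac12\sum_bd_b\log(1/h_b),\qquad I_\tau=\tfrac12\sum_bd_b\log(1+j/p_b).$$

Each differs from its mean by half the difference of two $\chi^2_d$ variables. Each therefore has variance at most $2d$.

Put $R_0=4(d/\min_bp_b)^{1/2}$, so that $\bar q(B_{R_0/2})\to1$. Draw codewords $u_1,\dots,u_N$ independently from $\bar q$, and define

$$\tilde q=\frac1d\,\bar q\,\mathbf 1_{B_{R_0}}+\frac1N\sum_{k:\,|u_k|\le R_0/2}\delta_{u_k},\qquad\chi(x)=\int\ell(x,u)\,\tilde q(\mathrm du).$$

The probability measure $\gamma(\mathrm dx)\,\ell(x,u)\,\tilde q(\mathrm du)/\chi(x)$ has first marginal $\gamma$. Let $q\in\mathcal P_{R_0}$ be its second marginal. The measure has the form (2), so it is exactly the SB coupling for $q$, with

$$e^{-\psi}q=e^{-u^\top\bar Hu/2}\,\tilde q,\qquad e^{\Lambda}=e^{\bar\Lambda}\chi .\tag{8}$$

Let $q^\circ$ be uniform on the codewords. Split $\ell$ according to whether it exceeds $N/d$, and bound the variance of the truncated part. This gives the soft covering estimate

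$$\mathbb E\int\Big|\frac1N\sum_k\ell(x,u_k)-1\Big|\,\gamma(\mathrm dx)\le d^{-1/2}+2\,\mathbb P\big(\ell(X_0,U)>N/d\big),\tag{9}$$

where the probability refers to the Gaussian model. In the total mass norm, $\|q-\tilde q\|\le\int|\chi-1|\,\mathrm d\gamma$ and $\mathbb E\|\tilde q-q^\circ\|\to0$. Also, $\chi$ differs from the average in (9) by at most $\|\tilde q-q^\circ\|$ in $L_1(\gamma)$. Therefore

$$\mathbb E\|q-q^\circ\|\to0\quad\text{whenever }(\log N-I_0)/\sqrt d\to\infty.\tag{10}$$

**Step 2: hide one codeword.** Let $\mathcal G$ be the family of Gaussians with arbitrary mean and with precision $p_b+h_b+\lambda$ on block $b$, for some common $\lambda\ge0$.

**Lemma 2 (Hidden codeword).** *Fix the input $z$, all codewords except $u_k$, and an algorithm that makes at most $n$ runs. Let $\mathbb P_u$ denote its execution when $u_k=u$. For every finite measure $\omega$ on $B_{R_0/2}$,*

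$$\int\mathbb P_u(|\hat U-u|\le r)\,\omega(\mathrm du)\le\sup_y\omega(B(y,r))+4dn\sup_{P\in\mathcal G}\int\min\Big\{1,\frac{P}{N\bar q}\Big\}\,\mathrm d\omega .$$

*Proof.* A superscript $-$ denotes the construction with the $k$th atom deleted from $\tilde q$. By (3) and (8), $F_{a,\lambda}\propto(P/\bar q)\,\tilde q$ for some $P\in\mathcal G$ that depends only on $(a,\lambda)$. Thus $F_{a,\lambda}$ is a mixture of $F^-_{a,\lambda}$ and $\delta_u$. The weight of $\delta_u$ satisfies

$$s_{a,\lambda}(u)\le\frac{d\,P(u)}{N\bar q(u)\,P(B_{R_0})} .$$

Project the mean of $P$ onto $B_{R_0/2}$, in the norm given by the precision of $P$. Call the projection $m'$, and let $P'\in\mathcal G$ be the translate of $P$ with mean $m'$. Then $P\propto e^{\langle g,\,\cdot\,-m'\rangle}P'$ for a vector $g$ such that $\langle g,u-m'\rangle\le0$ on $B_{R_0/2}$. By symmetry and Markov's inequality, $e^{\langle g,\,\cdot\,-m'\rangle}P'$ has mass at least $1/2$ on $B(m',R_0/2)\subset B_{R_0}$. It follows that $P(u)/P(B_{R_0})\le2P'(u)$, and hence

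$$s_{a,\lambda}(u)\le2d\,\min\Big\{1,\frac{P'(u)}{N\bar q(u)}\Big\}.\tag{11}$$

For the backward draw, (8) gives

$$G_{a,\lambda}(\mathrm dx)\propto\frac{\chi^-(x)}{\chi(x)}\,G^-_{a,\lambda}(\mathrm dx)=\big(1-s_{x,0}(u)\big)\,G^-_{a,\lambda}(\mathrm dx).$$

The total variation distance between the two answers to a run is thus at most

$$s_{a,\lambda}(u)+\int s_{x,0}(u)\,G^-_{a,\lambda}(\mathrm dx).$$

Couple the execution with the one for the deleted atom. They separate with probability at most the expected sum of these distances along the latter execution. Its queries, its output and the laws $G^-$ do not depend on $u$. Integrating against $\omega$ and applying (11) proves the lemma. ∎

**Step 3: reduce to a Gaussian overlap.** Our parameters will satisfy $I_\tau\ge I_0$ and $p_b\le j$. We will also choose $\Delta$ with $\sqrt d\ll\Delta\le d$. Set $N=\lceil e^{I_\tau+\Delta}\rceil$, and take sets

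$$T_z\subset B_{R_0/2}\cap\{N\bar q\le e^{2\Delta}\bar q_z\}$$

such that $\mathbb P(U\in T_Z)\to1$ in the Gaussian model. By Chebyshev's inequality, the whole intersection is such a set.

Let $\mathcal S$ be the event that $\hat U$ is within $r$ of a codeword in $T_Z$. When $U\sim q^\circ$ and we average over the code, $(U,Z)$ follows the Gaussian model. Accuracy and (10) therefore give $\mathbb P(\mathcal S)\ge1-\varepsilon-o(1)$.

Estimate (9) also applies to the channel $U\mapsto Z$. Together with (10), it lets us replace $Z$ by a draw from $\bar q*\varphi_{\tau^2}$ that is independent of the code, changing $\mathbb P(\mathcal S)$ by $o(1)$. Now sum over the codewords, and apply Lemma 2 with $\omega=N\bar q\,\mathbf 1_{T_z}$.

The precision of $\bar q_z$ is at most $2j$, and $\operatorname{vol}(B_r)\le(2\pi er^2/d)^{d/2}$. Hence

$$\bar q_z(B(y,r))\le(2e/900)^{d/2}=o(e^{-2d}),\tag{12}$$

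so the first term in Lemma 2 tends to zero. We obtain

$$\mathsf Q\ge\frac{1-\varepsilon-o(1)}{4d\,\Xi},\qquad\Xi:=\sup_z\sup_{P\in\mathcal G}\int_{T_z}\min\{e^{2\Delta}\bar q_z,\,P\}.\tag{13}$$

Change coordinates so that $\bar q_z$ is standard Gaussian. On block $b$, the law $P$ then has some mean $m_b$ and variance $v_b=(j+p_b)/(\lambda+h_b+p_b)$. With $\kappa_b=1/v_b-1$,

$$(j+p_1)\kappa_1-(j+p_2)\kappa_2=h_1-h_2 .\tag{14}$$

Thus no restart time matches both variances. For $\alpha\in(0,1)$, we will use $\min\{x,y\}\le x^{1-\alpha}y^\alpha$ together with

$$\int\bar q_z^{1-\alpha}P^\alpha=\prod_b\Big(\frac{v_b^{1-\alpha}}{\alpha+(1-\alpha)v_b}\Big)^{d_b/2}\exp\Big\{-\frac{\alpha(1-\alpha)|m_b|^2}{2(\alpha+(1-\alpha)v_b)}\Big\}.\tag{15}$$

Every factor in (15) is at most one.

**Step 4: treat moderate and large noise.** Fix $\theta\in(0,1/2]$, and take

$$d_2=\lceil\theta d\rceil,\qquad h_1=\frac1{2+2\tau},\qquad h_2=h_1^{2+1/\theta},\qquad\Delta=d^{2/3}.$$

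Then $p_b\le2h_b^2\le j/2$, and $R_0\le4\sqrt d/h_2\le R$ for large $d$. Since $j/p_2\ge h_1^2/h_2^2$,

$$2(I_\tau-I_0)\ge(d_2/\theta-d_1)\log(1/h_1)\ge0 .$$

Suppose $\tau$ lies in a fixed compact subset of $(0,\infty)$. Take $\theta=\alpha=1/2$. By (14), some $v_b$ is bounded away from one. Equation (15) then gives $\Xi\le e^{-\Omega(d)}$.

For $\tau\ge1$ we have $v_1\le6/\tau$. Taking $\alpha=\theta$ gives

$$\Xi\le e^{2\Delta}\big\{(6/\tau)^{1-\theta}/\theta\big\}^{d_1/2}.$$

Hence $-\log\Xi\ge(1-C\theta)\frac d2\log\tau$ once $\tau$ and $d$ exceed a constant depending on $\theta$.

**Step 5: treat small noise.** Fix a small $\theta\le1/24$, and suppose $\tau\le\theta$. Take

$$d_1=\lfloor d/2\rfloor,\qquad h_1=1-\theta,\qquad h_2=\theta,\qquad\Delta=\theta d\tau^2/24 .$$

Then $p_b\le1/\theta\le\theta j$, so $I_\tau\ge I_0$. Also, $R_0\le4\sqrt d/\theta\le R$ for large $d$, and $\Delta\gg\sqrt d$ because $d\tau^4\to\infty$. In the standardized coordinates $y$, intersect $T_z$ with

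$$T'=\big\{\,\big||y_b|^2-d_b\big|\le\theta\tau^2d_b\ \text{ for }b=1,2\,\big\}.$$

This set has $\bar q_z$-probability tending to one.

Suppose first that some $v_b\notin[1/2,2]$, or that $|m|^2\ge\theta d\tau^2$. Then (15) with $\alpha=1/2$ is at most $e^{-2\Delta}$. The integral in (13) is therefore at most $e^{-\Delta}\le e^{-d\tau^4}$.

Otherwise, bound the integral by $P(T')$. Both $T'$ and $\bar q_z$ are invariant under rotations of each block, so we may average $P/\bar q_z$ over these rotations. The spherical average of $e^{\langle g,y_b\rangle}$ is at most $e^{|g|^2|y_b|^2/(2d_b)}$. This gives

$$\log P(T')\le\sum_b\Big[\frac{d_b}2\big\{\log(1+\kappa_b)-\kappa_b+\theta\tau^2|\kappa_b|\big\}+\frac{|m_b|^2}{2v_b}\big\{(1+\theta\tau^2)(1+\kappa_b)-1\big\}\Big].$$

Put $\kappa=|\kappa_1|+|\kappa_2|\le2$. By (14), $\kappa\ge(1-3\theta)\tau^2$. We also have $\kappa_b-\log(1+\kappa_b)\ge\kappa_b^2/(2+2\kappa)$ and $\kappa_1^2+\kappa_2^2\ge\kappa^2/2$. For large $d$, it follows that

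$$\log P(T')\le-\frac{(d-1)\kappa^2}{16(1+\kappa)}+C\theta d\kappa^2\le-(1-C'\theta)\frac{d\tau^4}{16},$$

where $C'$ is absolute. The last step uses $1+\kappa\le3$ and the monotonicity of $\kappa^2/(1+\kappa)$.

Insert Steps 4 and 5 into (13). One fixed small $\theta$ handles both ends of the noise range, and the remaining values of $\tau$ form a compact interval. This gives $\log\mathsf Q\ge c\,\mathcal E$. Letting $\theta$ decrease to zero gives the two sharp limits. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** Put $Z'=U+(\tau/\beta)\xi$, and let $q'$ be the law of $U$ given $Z'$. Expanding the squares in (4) shows that, given $(U,\xi,U_n)$, the law of $U_{n+1}$ is proportional to $e^{-V}q'$, where

$$V(u)=\frac s2|u-U|^2+D(u,U)-\langle\nabla\psi(U_n)-\nabla\psi(U),\,u-U\rangle .$$

Tilting by $e^{-V}$ cannot increase the mean of $V$. By Proposition 1, $0\le D(u,U)\le|u-U|^2/2$, and $\nabla\psi$ is 1-Lipschitz.

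Write $x_n=\|U_n-U\|_{L_2}$ and $\mathsf e=\mathsf e_q(\tau/\beta)$. Taking expectations and applying the Cauchy–Schwarz inequality gives

$$\frac s2x_{n+1}^2-x_nx_{n+1}\le\frac{s+1}2\mathsf e^2+x_n\mathsf e .$$

Completing the square yields $x_{n+1}\le\sqrt{1+1/s}\,\mathsf e+2x_n/s$. Iterating from $x_0=\tau\sqrt d$ proves the bound. An $L_2$ error $\delta$ in the computed $\nabla\psi(U_n)$ replaces $x_n$ by $x_n+\delta$ in this recursion, and so adds only $2\delta/(s-2)$. ∎

**Proof of Theorem 3(b).** Use the construction of Appendix A.4, with $d_1=\lfloor d/2\rfloor$ and $h_1=1/(2+2\tau)$. This time, take the code below capacity:

$$N=\lceil e^{I_\tau-\Delta}\rceil,\qquad\Delta=2d\log\Gamma .$$

Given $\Gamma$, choose a constant $h_2\le h_1/2$ so small that $I_\tau-\Delta\ge I_0+d$. Then (10) holds, and $R_0=O(\sqrt d)$.

Since $I_{\Gamma\tau}\ge I_\tau-d\log\Gamma$, Shannon's threshold decoder succeeds at noise level $\Gamma\tau$. Indeed, at that level the true codeword satisfies $\bar q_Z/\bar q>Nd$ with probability tending to one. By Markov's inequality, some other codeword does so with probability at most $1/d$. Together with (10), this gives $\mathbb E\,\mathsf e_q(\Gamma\tau)^2=o(R_0^2)=o(d)$.

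To bound the estimator's success at noise level $\tau$, (10) and symmetry let us take $U=u_1$. Given $Z=z$, this codeword has law $\bar q_z$ and is independent of the others. Apply Lemma 2 with $\omega$ the restriction of $\bar q_z$ to $B_{R_0/2}\cap\{\bar q_z\le e^{2\Delta}N\bar q\}$. The omitted mass tends to zero on average. By (12), for every $\alpha\in(0,1)$,

$$\mathbb P\big(|\hat U-U|\le\tau\sqrt d/30\big)\le o(1)+4dn\,e^{2\alpha\Delta}\sup_{z,P}\int\bar q_z^{1-\alpha}P^\alpha .\tag{16}$$

For $\alpha=1/2$, equations (14) and (15) bound the supremum by $e^{-c'd}$. The constant $c'>0$ depends on $\tau$ but not on $h_2$. We may therefore take $\log\Gamma=c'/4$ and $c_\tau=c'/4$.

For large $\tau$, take $\alpha=100/\tau$ instead. Since $v_1\le6/\tau$, the supremum is at most

$$\big\{0.06\,(\tau/6)^{100/\tau}\big\}^{d_1/2}\le e^{-d_1}.$$

The choice $\log\Gamma=\tau/1600$ gives $2\alpha\Delta=d/4$, so $c_\tau=1/8$ works.

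Both conclusions hold on average over the code. By Markov's inequality, they hold simultaneously for some sequence of codes. ∎

**Proof of Corollary 1.** Work in an eigenbasis of $M^\top M/\tau^2$, with eigenvalues $j_i\le\tau^{-2}$. The formulas for $I_\tau$, $v$, $\kappa$ and (15) hold coordinate by coordinate, with $j_i$ in place of $j$. The variance bound $2d$ is unchanged.

Let block 2 consist of the $\lfloor\theta d/2\rfloor$ coordinates with the largest $j_i$. Take $h_1=1/2$ and $h_2\le1/4$. For $i$ in block 1 and $i'$ in block 2,

$$(j_i+p_1)\kappa_i-(j_{i'}+p_2)\kappa_{i'}=h_1-h_2+j_{i'}-j_i\ge1/4 .$$

There are $d_2$ disjoint such pairs. Hence (15) with $\alpha=1/2$ is at most $e^{-c'd}$, where $c'>0$ depends only on $\tau$ and $\theta$.

Set $\Delta=c'd/2$ and $N=\lceil e^{I_\tau-\Delta}\rceil$. Since $j_{i'}\ge\theta^2/\tau^2$ on block 2, a small constant $h_2$ ensures $I_\tau-\Delta\ge I_0+d$. The threshold decoder then recovers $U$ with probability $1-o(1)$, so an accurate sampler returns $U$ with probability at least $1-\varepsilon-o(1)$.

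The argument for (16) applies with $r=0$, where the ball term vanishes. It bounds the same probability by $o(1)+4dn\,e^{-c'd/2}$. Therefore $n\ge e^{\Omega(d)}$. ∎
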